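\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\vt}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\n}{\boldsymbol{n}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cE}{\mathscr{E}}

\begin{document}

\title{\bf The Exact Worst-Case Error of Inverse Sampling for Bounded Variable Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse sampling observes i.i.d.\ variables in $[0,1]$ until their sum reaches a threshold, and estimates the mean from the number of observations. Chen bounded the probability that the relative error is at least $\vep$. We determine the supremum of this probability over all distributions exactly, for every $\vep\le 1/2$ and every real threshold, beyond an absolute constant, at which Chen's bound is less than one. The supremum is an explicit maximum of gamma probabilities. Bernoulli variables are in general not the worst case: for small $\vep$, bounded variables need a threshold larger by $\frac{1}{2\vep}+O(1)$. When the scaling of the estimator is free and $\vep$ is small, we locate the smallest valid threshold within an interval of length one, at all confidence levels of at least $1/2$.
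\end{abstract}

\section{Introduction}

Many Monte Carlo computations reduce to estimating the mean $\mu$ of a random variable in $[0,1]$. Network reliability, approximate counting and error rates of communication links are typical examples. Since $\mu$ may be very small, one asks for relative error less than $\vep$ with probability at least $1-\de$. No fixed sample size achieves this for every $\mu$. A simple remedy is to sample until the sum of the observations reaches a threshold $\ga$. This rule is due to Haldane \cite{Haldane} for Bernoulli variables and to Dagum, Karp, Luby and Ross \cite{DKLR} for bounded ones. Its cost is about $\ga/\mu$, so one wants the smallest valid $\ga$.

Chen \cite{Chen} posed this problem and bounded the error probability by a sum of two Chernoff bounds. His threshold is asymptotic to $2\vep^{-2}\ln(2/\de)$ as $\vep\to0$. Variants of the scheme are treated in \cite{Chen2,Chen3}. Each Chernoff bound can be sharpened by the inequality of Bentkus \cite{Bentkus}, which compares a tail with a binomial tail up to the factor $e$. The exact extremal problem for one tail at one sample size was studied by Hoeffding and Shrikhande \cite{HS} and by Meester \cite{Meester}, who solved it for two observations. Storopoli \cite{Storopoli} recently solved its analogue for adapted sequences.

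The closest exact result concerns Bernoulli variables, for which Mendo and Hernando \cite{MH} found the best confidence that inverse sampling can guarantee. It is a gamma probability. Huber's scheme \cite{Huber}, with the scaling of Feng, Huber and Ruan \cite{FHR}, has a gamma error law for every bounded variable, but it replaces the observations by random bits and uses further random numbers. Other schemes add stages or estimate the variance \cite{DKLR,Huber2,MSA}. None of these results determines the error of the original rule for bounded variables.

We determine that error. It is neither the Bernoulli value nor, in general, the sum of the worst cases of the two tails. Stopping too early and stopping too late are events at two different sample sizes, and a single distribution has to make both likely. For fixed $\de$, the smallest valid threshold for Chen's estimators turns out to be
\[
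\frac{z^2}{\vep^2}+\frac1{2\vep}+O(1),
\]
where $z$ is the upper $\de/2$ quantile of the standard normal law. For Bernoulli variables the middle term is absent. Any argument that bounds the two tails separately makes it at least $1/\vep$.

Section 2 gives the exact formula. Section 3 finds the threshold and compares it with that of inverse binomial sampling. Section 4 gives an example and Section 5 concludes. The proofs are in the Appendices.

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\pi_n(x)=e^{-x}x^n/n!$. A sum of $i$ independent exponential variables of mean one is denoted by $\Gamma_i$. The standard normal density and upper tail are $\phi$ and $\overline\Phi$. The relation $x\asymp y$ means $x=O(y)$ and $y=O(x)$.

\section{General Inverse Sampling}

Let $X_1,X_2,\ldots$ be independent copies of a variable $X\in[0,1]$ with mean $\mu\in(0,1)$. For a real number $\ga>1$, put
\[
S_m=X_1+\cdots+X_m,\qquad \n=\min\{m:S_m\ge\ga\}.
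\]
We consider the estimators $c/(\n-s)$ with $c>0$ and $|s|\le1$. These include the two estimators $\ga/\n$ and $(\ga-1)/(\n-1)$ of \cite{Chen}. For $\vep\in(0,1)$, the \emph{worst-case error} is
\[
\cW=\sup_X\ \Pr\left\{\left|\frac{c}{\n-s}-\mu\right|\ge\vep\mu\right\},
\]
where the supremum is over all such distributions and all means. Define
\[
a_1=\frac{c}{1+\vep},\qquad a_2=\frac{c}{1-\vep},\qquad M=\frac{1+\vep}{1-\vep},\qquad u=\frac1{M-1}=\frac{1-\vep}{2\vep}.
\]
For a positive integer $i$, let
\[
R_i(t)=\Pr\{\Gamma_i\le t\}+\Pr\{\Gamma_i\ge Mt\}
\]
and
\[
t_i^+=\min\left\{a_1-\ga+i,\ \frac{a_1i}{\ga}\right\},\qquad
t_i^-=\frac1M\max\left\{a_2-\ga+i-1,\ \frac{a_2(i-1)}{\ga}\right\}.
\]
(In $t_i^\pm$ the signs are labels.) Finally, let
\[
\boxed{\ \cF=\max_{i>\ga-u}\ \max\{R_i(t_i^-),\ R_i(t_i^+)\}\ }
\]
When $a_1<\ga<a_2$, the terms tend to zero as $i\to\infty$ by the law of large numbers, so the maximum is attained.

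\begin{theorem}\label{main}
Let $\vep\in(0,1)$, $\ga>1$, $|s|\le1$ and $|c-\ga|\le\vep\ga/2$.

(I) If $\ga\ge1/\vep$, then $\cW\ge\cF$.

(II) For every $\kappa>0$ there is a number $\ga_0$, depending only on $\kappa$, such that $\cW=\cF$ whenever
\[
\vep\le1/2,\qquad |c-\ga|\le1,\qquad \ga\ge\max\{\ga_0,\ \kappa/\vep^2\}.
\]

(III) For every $\kappa>0$ there is a number $\vep_0>0$, depending only on $\kappa$, such that $\cW=\cF$ whenever $\vep\le\vep_0$ and $\ga\ge\kappa/\vep^2$.
\end{theorem}

The proof is in Appendix A. Statement (II) replaces the error bounds of \cite[Theorem 1]{Chen} by an equality. If $\vep\le1/2$ and $\ga\vep^2\le1/4$, each of the two terms in those bounds exceeds $1/2$. Thus $\kappa=1/4$ excludes no case in which they are informative. There is no upper restriction on $\ga$, so arbitrarily small error probabilities are covered.

The supremum is approached by two-point laws with $\mu\to0$, supported on $\{0,h\}$ or on $\{d\mu,1\}$. These shapes also occur among Meester's candidates for a single tail \cite{Meester}. The new feature is the range $i>\ga-u$. A small constant background can supply almost $u$ units of the threshold by the time $a_1/\mu$, while adding less than one unit between the times $a_1/\mu$ and $a_2/\mu$. The accuracy of the estimate is then decided by the arrival time of a single success, whose index is only about $\ga-u$.

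\section{Comparison with Inverse Binomial Sampling}

Put $\alpha=u\ln M$. The function $R_i$ has its minimum $R_i^*$ at $t=i\alpha$. Let $r=r(\vep,\de)$ be the least integer with $R_r^*\le\de$. Mendo and Hernando \cite{MH} proved that no estimator based on $i\ge3$ Bernoulli successes has worst-case error below $R_i^*$, and that $(1+\vep)\alpha i/(\n+1)$ attains this value under a mild condition on $M$. Under that condition, $r$ is the optimal threshold for Bernoulli variables.

\begin{theorem}\label{thr}
(I) Let $\vep,\de\in(0,1)$ be such that $r\ge2$. If $\cW\le\de$ for some $c>0$ and $|s|\le1$, then $\ga\ge r+u-1$.

(II) There is an absolute constant $\vep_1>0$ such that, for $\vep\le\vep_1$ and $0<\de\le1/2$, the choice $c=(1+\vep)\alpha\ga$ gives $\cW\le\de$ whenever
\[
\boxed{\ \ga\ge r+\frac{1-\vep}{2\vep}\ }
\]

(III) Fix $\de\in(0,1)$, let $2\overline\Phi(z)=\de$, and let $\vep\to0$. Then $r=z^2/\vep^2+O(1)$. For each of the estimators $\ga/\n$ and $(\ga-1)/(\n-1)$,
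\[
\inf\{\ga>1:\cW\le\de\}=\frac{z^2}{\vep^2}+\frac1{2\vep}+O(1).
\]

(IV) In the setting of (III), suppose that the worst-case probabilities of overestimating and of underestimating $\mu$ by at least $\vep\mu$ have sum at most $\de$. Then $\ga\ge z^2/\vep^2+1/\vep-O(1)$.
\end{theorem}

The proof is in Appendix B. By (I), the Bernoulli threshold $r\ge2$ fails for bounded variables whenever $\vep<1/3$, however the estimator is scaled.

\section{An Application Example}

As in \cite{Chen}, let $X$ be the fraction of wrong bits in a transmitted block, and ask for a guarantee valid for all block lengths. The unfavorable laws describe a channel with a steady low level of errors and an occasional completely corrupted block. For $\vep=0.01$, Theorem \ref{thr}(I) shows that the threshold must exceed the Bernoulli one by at least $48.5$. In the other direction, take $\de=0.05$ and let $\vep\to0$. Chen's threshold is about $7.38/\vep^2$ and the smallest valid one is about $3.84/\vep^2$, a saving of $48\%$ of the samples.

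\section{Concluding Remarks}

For large thresholds, the worst-case error of inverse sampling is given exactly by $\cF$, and the price of passing from Bernoulli to bounded variables is $\frac1{2\vep}+O(1)$. The lower bounds hold in explicit ranges. The upper bound is proved by contradiction along sequences, and we have not computed $\ga_0$, $\vep_0$ or $\vep_1$. A numerical guarantee at a given small threshold therefore still needs an explicit inequality such as Chen's. We also make no claim of equality for $\vep>1/2$.

\appendix

\section{Proof of Theorem 1}

Let $L=a_2-a_1$, so that $u=a_1/L$. Put $m_1=\lfloor s+a_1/\mu\rfloor$ and $m_2=\lceil s+a_2/\mu\rceil-1$. Then $|m_j\mu-a_j|\le2\mu$, and the error probability for a given $X$ is
\[
\cE=T_1+T_2,\qquad T_1=\Pr\{S_{m_1}\ge\ga\},\qquad T_2=\Pr\{S_{m_2}<\ga\}.
\]
From $\Pr\{\Gamma_i\le t\}=\sum_{n\ge i}\pi_n(t)$ we obtain
\begin{equation}\label{Rd}
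R_i'(t)=\frac it\,[\pi_i(t)-\pi_i(Mt)],\qquad R_{i+1}(t)-R_i(t)=\pi_i(Mt)-\pi_i(t).
\end{equation}
Thus $R_i$ decreases up to $i\alpha$ and increases afterwards.

For the upper bound, we first show that a law with $\cE>\cF$ must be very close to a two-point law. We then show that any remaining spread lowers $\cE$. He and Cheng \cite{HC} recently proved a theorem of the same ``eventually exact'' kind for the Berry--Esseen constant. We start with four lemmas.

\begin{lemma}\label{two}
Let $0<h\le1$, $0\le d<1$, and let $i$ be a positive integer with
\begin{equation}\label{adm}
da_2+h(i-1)<\ga<da_1+hi.
\end{equation}
Put $t=(1-d)a_1/h$. There are laws along which $\liminf T_1\ge\Pr\{\Gamma_i\le t\}$ and $\liminf T_2\ge\Pr\{\Gamma_i\ge Mt\}$. In particular, $\cW\ge R_i(t)$.
\end{lemma}

\begin{proof}
Let $X\in\{d\mu,h\}$ have mean $\mu\to0$, and let $K_j$ count the values $h$ among the first $m_j$ observations. For small $\mu$, (\ref{adm}) shows that $K_1\ge i$ implies $S_{m_1}\ge\ga$, and that $K_2<i$ implies $S_{m_2}<\ga$. The counts converge in law to Poisson variables with means $t$ and $Mt$.
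\end{proof}

\begin{lemma}\label{slope}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ in $[0,1]$ and let $n\ge2$. There is $\lambda\in[0,1]$ such that, for $n\le m\le2n$, each of the events $\{\sum_{\nu\le m}Y_\nu\ge\lambda m\}$ and $\{\sum_{\nu\le m}Y_\nu\le\lambda m\}$ has probability at least $1/1216$.
\end{lemma}

\begin{proof}
Let $y$ be a median, and choose $\rho\ge0$ with
\[
\Pr\{|Y_1-y|>\rho\}\le1/n\le\Pr\{|Y_1-y|\ge\rho\}.
\]
Let $Y_\nu'$ be the point of $[y-\rho,y+\rho]$ nearest to $Y_\nu$. Put $\lambda=\E Y_1'$ and $\Xi=\sum_{\nu\le m}(Y_\nu'-\lambda)$.

Suppose $\rho>0$. One endpoint has mass at least $1/(2n)$ and the opposite half of the interval has mass at least $1/2$. Hence $\Var Y_1'\ge\rho^2/(4n)$, and
\[
\E\Xi^4\le3(\E\Xi^2)^2+4\rho^2\E\Xi^2\le19(\E\Xi^2)^2.
\]
Since $(\E\Xi^2)^3\le(\E|\Xi|)^2\E\Xi^4$ and $(\E|\Xi|)^2=4(\E\Xi^+)^2\le4\E\Xi^2\Pr\{\Xi\ge0\}$, we get $\Pr\{\Xi\ge0\}\ge1/76$. This is trivial if $\rho=0$.

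The event that $Y_\nu\ge y-\rho$ for all $\nu\le m$ has probability at least $(1-1/n)^{2n}\ge1/16$. Both it and $\{\Xi\ge0\}$ are increasing events of independent variables, so they are positively correlated by Harris's inequality \cite{Harris}. On their intersection, $\sum Y_\nu\ge\lambda m$. The other bound is symmetric.
\end{proof}

Call a random variable \emph{narrow} if its values lie in an interval of length $1/2$.

\begin{lemma}\label{lattice}
If $\Xi$ is a finite sum of independent narrow variables and $x$ is real, then
\[
2\pi\,\E\operatorname{dist}(\Xi-x,\mathbb Z)\ge1-e^{-8\Var\Xi}.
\]
\end{lemma}

\begin{proof}
Put $\mathbf e(y)=\exp(2\pi\sqrt{-1}\,y)$. We have $\cos2\pi y\le1-8y^2$ for $|y|\le1/2$. Applied to the difference of two independent copies of a narrow $Y$, this gives $|\E\mathbf e(Y)|^2\le1-16\Var Y$. Hence $|\E\mathbf e(\Xi-x)|\le e^{-8\Var\Xi}$. Now use $|\mathbf e(y)-1|\le2\pi\operatorname{dist}(y,\mathbb Z)$.
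\end{proof}

The next lemma uses the first-passage argument of Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{lemma}\label{far}
Let $\Xi$ be a finite sum of independent centered narrow variables, with $\Var\Xi=\tau^2\le10^{-5}$. Let $\nu$ be a positive integer. Let $\Xi'$ be a sum of $4\nu$ independent blocks, each a copy of the sum of some subset of the terms of $\Xi$. Then
\[
\Pr\{\Xi'\ge0.6\nu\}\le(e^7\tau^{0.12})^\nu\,\Pr\{\Xi\ge0.005\}.
\]
\end{lemma}

\begin{proof}
We may assume $\tau>0$. Add the terms of $\Xi'$ block by block. If a partial sum reaches $0.04\nu$, then a partial sum within some block reaches $0.01$. Complete that block to a copy of $\Xi$. By Chebyshev's inequality, the terms after the first passage of $0.01$ sum to at least $-0.005$ with conditional probability at least $1/2$. So the level $0.04\nu$ is reached with probability at most $8\nu\Pr\{\Xi\ge0.005\}$.

At the first such time the sum is at most $0.54\nu$, so the remaining terms must contribute at least $0.06\nu$. Their variance is at most $4\nu\tau^2$. A centered variable $Y\le1$ satisfies $\E e^{\lambda Y}\le\exp(e^\lambda\Var Y)$ for $\lambda>0$. Taking $e^\lambda=\tau^{-2}$ bounds the conditional probability by $(e^4\tau^{0.12})^\nu$. Finally, $8\nu\le e^{3\nu}$.
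\end{proof}

\subsection{Proof of (I)}

The hypotheses give $a_1<\ga<a_2$ and $L\ge1$, so $u\le a_1$. Let $i>\ga-u$, which is equivalent to $M(\ga-i)<\ga-i+1$. Condition (\ref{adm}) then holds near each of the following limits:
\[
\begin{array}{lll}
i\le\ga: & h=1,\ \ d\downarrow(\ga-i)/a_1, & t\to t_i^+;\\
i>\ga: & d=0,\ \ h\downarrow\ga/i, & t\to t_i^+;\\
i-1<\ga: & h=1,\ \ d\uparrow(\ga-i+1)/a_2, & t\to t_i^-;\\
i-1\ge\ga: & d=0,\ \ h\uparrow\ga/(i-1), & t\to t_i^-.
\end{array}
\]
Lemma \ref{two} proves (I).

We also record that $t_i^-\le t_i^+$ for these $i$. Indeed, (\ref{adm}) implies $h(i-t)>\ga-a_1$, $h(Mt-i+1)>a_2-\ga$ and $h(i-1)<(1-d)\ga<hi$. Since $h\le1$, these inequalities place $t$ in $[t_i^-,t_i^+]$.

\subsection{Proof of (II) and (III): reduction to nearly Poisson sums}

Suppose that (II) or (III) fails for some $\kappa$. Then there is a sequence of parameters and laws with
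\[
\cE>\cF,\qquad \ga\to\infty,\qquad \ga\vep^2\ge\kappa,\qquad\vep\le1/2,
\]
along which either $\vep\to0$, or $\vep$ has a positive limit and $|c-\ga|\le1$. All limits below refer to this sequence, and we pass to subsequences freely. The letters $b$ and $C$ denote positive constants that may change from line to line. Note that
\[
|\ga-a_j|\asymp L\asymp\vep\ga,\qquad 1/\vep=O(\sqrt\ga),\qquad\sqrt\ga=O(L).
\]
Define $v\in(0,1]$ by $\Var X=(1-v)\mu$. Equivalently, $v\mu=\E[X(1-X)]+\mu^2$.

\begin{lemma}\label{loc}
$v=O(1/L)$.
\end{lemma}

\begin{proof}
Let $T_j^0$ be $T_j$ with $S_{m_j}$ replaced by a Poisson variable of mean $x_j=m_j\mu$. For $n=\ga+O(1/\vep)$ and $x=a_j+O(1)$, both $\ln(\pi_{n+1}(x)/\pi_n(x))$ and $\partial_x\ln\pi_n(x)$ are $O(\vep)$. So each Poisson tail in question is at least $b/\vep$ times its first term. Changing its mean or its cutoff by $O(1)$ therefore multiplies it by $e^{O(\vep)}$. Using $i=\lfloor\ga\rfloor+1$ in $\cF$, we get
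\begin{equation}\label{low0}
T_1+T_2>\cF\ge e^{-C\vep}(T_1^0+T_2^0).
\end{equation}

Put $w=\vep\sqrt\ga$, and suppose first that $w$ is bounded. Then $T_j^0\ge b$, while Chebyshev's inequality gives $T_j=O(1-v)$. Hence $1-v\ge b$. The Berry--Esseen theorem, applied to both sums, now gives $T_j\le T_j^0-bv+C\vep$. By (\ref{low0}), $v=O(\vep)=O(1/L)$.

Suppose next that $w\to\infty$. Fix $j$, and put $\ze=\ln(\ga/x_j)$ and $G(\lambda)=\ln\E e^{\lambda X}-\mu(e^\lambda-1)$. Then $|\ze|\asymp\vep$. We have $e^{\ze x}\le1+x(e^\ze-1)-b\ze^2x(1-x)$ on $[0,1]$, and $\ln(1+y)\le y-by^2$ for bounded $y>-1$. Hence $G(\ze)\le-b\vep^2v\mu$.

Also $G'(0)=0$, and $G''(\lambda)=O(v\mu)$ for $|\lambda|\le|\ze|$ because $x^2e^{\lambda x}=xe^\lambda+O(x(1-x))$. After tilting by $e^{\ze x}$, therefore, $S_{m_j}$ has mean $\ga+O(v\vep\ga)$ and variance $\ga(1+O(v))$. The tilted Poisson variable has mean and variance $\ga$. We have
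\[
T_j/T_j^0=e^{m_jG(\ze)}A/A^0,
\]
where $A$ and $A^0$ are the two tilted expectations of the function that equals $e^{-|\ze||x-\ga|}$ on the relevant side of $\ga$ and zero on the other.

Stirling's formula gives $A^0\ge b/w$. If $v$ is below a small constant, the two approximating normal densities differ uniformly by $O(vw/\sqrt\ga)$. Our function has integral $1/|\ze|$ and total variation $2$, so the Berry--Esseen theorem gives $A\le A^0+C(v+\ga^{-1/2})$. For larger $v$ this follows from $A\le1$. Thus
\[
T_j\le T_j^0\exp(-bvw^2+Cvw+C\vep).
\]
By (\ref{low0}), $vw^2=O(\vep)$, which is the claim.
\end{proof}

Let $p=\Pr\{X>1/2\}$. Let $Y$ and $Z$ have the laws of $X$ given $X>1/2$ and given $X\le1/2$. Both are narrow. Put $g=\E Y-\E Z$. Since $\mu\le v$ and $p\,\E(1-Y)+(1-p)\E Z\le2v\mu$, we have
\[
p=\mu(1+O(v)),\qquad 1-g=O(v),\qquad \Var Y=O(v),\qquad \Var Z\le\E Z=O(v\mu).
\]
With independent copies $Y_\nu,Z_\nu$, define for $0\le n\le m_j$
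\begin{equation}\label{H}
H_j(n)=\sum_{\nu\le n}Y_\nu+\sum_{n<\nu\le m_j}Z_\nu,\qquad
\E H_j(n)=m_j\E Z+gn=m_j\mu+g(n-m_jp).
\end{equation}
The increments $Y_n-Z_n$ of $H_j$ lie in $(0,1]$, and $H_2(n)\ge H_1(n)$ for $n\le m_1$. Let $K_j$ be an independent binomial $(m_j,p)$ variable with mass function $f_j$. Then $S_{m_j}$ has the law of $H_j(K_j)$. Let $I_j$ be the least $n$ with $H_j(n)\ge\ga$, or $m_j+1$ if there is none. Thus $\Pr\{S_{m_j}\ge\ga\}=\Pr\{K_j\ge I_j\}$.

\begin{lemma}\label{bin}
Let $K$ be binomial $(m,p)$, with $x=mp\asymp\ga$ and $p\vep^2\ga\to0$. If $n\sim\ga$ is an integer with $|n-x|\asymp L$, then $\Pr\{K=n\}\sim\pi_n(x)$ and
\[
\Pr\{K\ge n\}=\Pr\{\Gamma_n\le x\}-\left(\tfrac12+o(1)\right)p(n-x)\pi_{n-1}(x).
\]
\end{lemma}

\begin{proof}
Put $\rho(y)=\pi_{m-n}(m-y)/\pi_m(m)$ for $y<m$, and $\rho(y)=0$ otherwise. Then $\Pr\{K=n\}=\pi_n(x)\rho(x)$. The beta integral gives $\Pr\{K\ge n\}=\int_0^x\pi_{n-1}\rho$, and $\int_0^\infty\pi_{n-1}\rho=1$.

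Let $Q(y)=(n+(n-y)^2)/m$. Use Stirling's formula where $Q\le1$, and $0\le\rho\le2$ elsewhere. This gives, uniformly in $y\ge0$,
\[
\rho(y)=1+\frac{n-(n-y)^2}{2m}+o(Q(y))+O(Q(y)^2).
\]
Since $Q(x)\asymp p\vep^2\ga\to0$, the first claim follows.

Multiply by $\pi_{n-1}(y)$ and integrate over the side of $x$ that does not contain $n$. There $\pi_{n-1}(y)\le\pi_{n-1}(x)e^{-b\vep|y-x|}$ by log-concavity, so the error terms contribute $o(pL\pi_{n-1}(x))$. The main term is evaluated by
\[
\frac{d}{dy}\big[(n-1-y)\,y\,\pi_{n-1}(y)\big]=\big[(n-y)^2-n\big]\pi_{n-1}(y).\qedhere
\]
\end{proof}

Put $t=pa_1/\mu$. For an integer $i$, write
\[
W_1=H_1(i)-\ga,\quad W_2=\ga-H_2(i-1),\quad e_j=\E W_j,\quad P_1=\pi_i(t),\quad P_2=\pi_i(Mt).
\]
By (\ref{H}), $e_1+e_2=O(1)$ and
\begin{equation}\label{mean}
g(i-t)=\ga-a_1+e_1+O(\mu),\qquad g(Mt-i+1)=a_2-\ga+e_2+O(\mu).
\end{equation}

\begin{lemma}\label{str}
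Along a subsequence there is an integer $i=\ga+O(1/\vep)$ such that
\[
i>\ga-u,\qquad \Var W_1+\Var W_2\to0,\qquad p\vep^2\ga\to0,
\]
and one of the following holds:

(a) $e_1\to0$ and $\limsup P_2/P_1<1$;

(b) $\vep\to0$, $e_2\to0$ and $\limsup P_1/P_2<1$;

(c) $\vep\to0$, $e_1\to0$, $e_2\to0$ and $P_1\sim P_2$.
\end{lemma}

The next two subsections prove this lemma. The last one derives a contradiction from it.

\subsection{Proof of Lemma \ref{str} when $\vep\to0$}

Here $p\vep^2\ga=O(\vep)\to0$. Put
\[
k=\lfloor\ga\rfloor,\qquad q_j=\pi_k(a_j),\qquad\omega_j=1-a_j/\ga,\qquad F_j=\Pr\{\Gamma_k\le a_j+k-\ga\}.
\]
If $n=\ga+O(1/\vep)$ and $y=(n-x)-(\ga-a_j)=O(1)$, then
\begin{equation}\label{gam}
\pi_n(x)\sim q_j,\qquad
\Pr\{\Gamma_n\le x\}=F_j+q_j\left[-y+\tfrac12\omega_j(n-\ga)+o(1)\right].
\end{equation}
Indeed, in this range $\partial_x\ln\pi_n(x)\sim\omega_j=O(\vep)$ and $\pi_{n+1}(x+1)/\pi_n(x)=1+O(\vep^2)$. This gives the first relation. For the second, sum the increments
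\[
\Pr\{\Gamma_{n+1}\le x+1\}-\Pr\{\Gamma_n\le x\}=\int_x^{x+1}\pi_n(x')\,dx'-\pi_n(x)\sim\tfrac12\omega_jq_j
\]
between $k$ and $n$, and then move $x$ by $-y$.

\medskip
\noindent\emph{Step 1: expansion of the error.}
Let $n_0=\lfloor(\ga-m_1\E Z)/g\rfloor=\ga+O(1/\vep)$ and $\xi_j=H_j(n_0)-\ga$. Then $\E\xi_j=O(1)$ and $\sigma_j^2:=\Var\xi_j=O(1/\vep)$. More generally, $\Var H_j(n)\le C/\vep+|n-n_0|$. Bernstein's inequality gives
\begin{equation}\label{tail}
\Pr\{|I_j-n_0|>y\}\le Ce^{-b\sqrt\vep\,y},\qquad y\ge0.
\end{equation}

Let $N=\lfloor\vep^{-2/3}\rfloor$. Define the overshoot $\vt_j=H_j(I_j)-\ga\in[0,1)$ if $|I_j-n_0|\le N$, and put $\vt_j=0$ otherwise. The independent variables $1-Y_\nu+Z_\nu\in[0,1]$ with $|\nu-n_0|\le N$ have total mean $O(Nv)=o(1)$. Together with (\ref{tail}), this shows that
\begin{equation}\label{over}
I_j-n_0+\xi_j-\vt_j\to0\quad\text{in mean square}.
\end{equation}

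For $|n-n_0|\le N$ we have $f_j(n+1)/f_j(n)=1-(1+o(1))\omega_j$. Hence, for integers $|y|\le N$,
\[
\Pr\{K_j\ge n_0+y\}-\Pr\{K_j\ge n_0\}=f_j(n_0)\left[-y+\left(\tfrac12+o(1)\right)\omega_j\,y(y-1)\right].
\]
For every $y$, log-concavity bounds the absolute value of the left side by $f_j(n_0)|y|e^{C\vep|y|}$. Substitute $y=I_j-n_0$ and take expectations. By (\ref{tail}), the values $|y|>N$ contribute $o(f_j(n_0))$. By (\ref{over}), $\E(I_j-n_0)^2=\sigma_j^2+o(1/\vep)$. With $y_j=n_0-m_jp-(\ga-a_j)=O(1)$, Lemma \ref{bin} and (\ref{gam}) now give
\[
\Pr\{S_{m_j}\ge\ga\}=F_j+q_j\left[\E\xi_j-y_j-\E\vt_j+\tfrac12\omega_j(\sigma_j^2+n_0-\ga-p\ga)+o(1)\right].
\]

By (\ref{H}), $\E\xi_j-y_j=-(1-g)\ga\omega_j+o(1)$ and $\ga p/\mu=n_0+O(1)$. Multiplying the identity
\[
(1-v)\mu=g^2p(1-p)+p\Var Y+(1-p)\Var Z
\]
by $\ga/\mu$ gives $(1-v)\ga=n_0-2(1-g)\ga-p\ga+\sigma_j^2+o(1/\vep)$. Therefore
\[
\Pr\{S_{m_j}\ge\ga\}=F_j-q_j\left[\E\vt_j+\tfrac12v(\ga-a_j)+o(1)\right].
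\]
The mean overshoot plays the role of the periodic term in Esseen's lattice expansion \cite{Esseen}. With
\[
F=F_1+1-F_2,\qquad \Lambda=\frac{q_1(\ga-a_1)+q_2(a_2-\ga)}{2L}\asymp q_1+q_2,
\]
we obtain
\begin{equation}\label{Eexp}
\cE=F-q_1\E\vt_1+q_2\E\vt_2-\Lambda vL+o(\Lambda).
\end{equation}

For $i=\ga-\theta$ with $0\le\theta<u$, (\ref{gam}) gives $R_i(t_i^+)=F+(q_2-\Lambda)\theta/u+o(\Lambda)$. It also gives $R_k(t_k^-)=F+q_2-q_1+o(\Lambda)$. Taking the smallest and largest possible $\theta$, we get
\begin{equation}\label{Fexp}
\cF\ge F+\max\{0,\ q_2-q_1,\ q_2-\Lambda\}-o(\Lambda).
\end{equation}

\medskip
\noindent\emph{Step 2: the link between the two overshoots.}
Put $\eta=\sqrt\vep$ and
\[
D=(m_2-m_1)\E Z,\qquad D_0=(m_2-m_1)\E[Z;Z\le\eta].
\]
Both are bounded. We claim that
\begin{equation}\label{link}
vL\ge\tfrac12(D+D_0)-o(1),\qquad \E\vt_2-\E\vt_1\le D_0+o(1).
\end{equation}
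The first inequality follows from $v\mu\ge(1-p)\E[Z(1-Z)]$, since $1-Z\ge1/2$ always and $1-Z\ge1-\eta$ when $Z\le\eta$.

For the second, let $n'=n_0+N$ and condition on the $Y_\nu,Z_\nu$ with $\nu\le n'$. For $n\le n'$ we can write $H_j(n)-\ga=A_n+V_j$, where $V_j=\sum_{n'<\nu\le m_j}Z_\nu$ and $A_n$ is fixed and does not depend on $j$. Let $\Psi(x)$ be the smallest nonnegative element of $\{1\}\cup\{A_n+x:n\le n'\}$. Then $0\le\Psi\le1$ and $\Psi(x+y)\le\Psi(x)+y$ for $y\ge0$. Moreover, $\vt_j=\Psi(V_j)$ with probability tending to one.

The number of terms of $V_j$ exceeding $\eta$ is binomial $(m_j-n',\varrho)$, where $\varrho=\Pr\{Z>\eta\}\le\E Z/\eta\to0$. If $\varrho>0$, one more trial changes this law in total variation by $\varrho$ times its largest atom, and that atom is $O((m_1\varrho)^{-1/2})$. So the two counts are at distance at most
\[
C(m_2-m_1)\sqrt{\varrho/m_1}=O\big(\sqrt{\vep/\eta}\big)=o(1).
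\]
We can thus couple $V_1$ and $V_2$ so that, with probability tending to one, the counts agree and $V_2-V_1$ is a sum of $m_2-m_1$ copies of $Z$ conditioned on $Z\le\eta$. That sum has mean $D_0/(1-\varrho)$. The properties of $\Psi$ give (\ref{link}).

\medskip
\noindent\emph{Step 3: the limiting problem.}
Divide $q_1,q_2,\Lambda$ by $q_1+q_2$. Pass to a subsequence on which these ratios and $\E\vt_j,D,D_0$ converge. In this step the same symbols denote the limits. Put
\[
q=\min(q_1,q_2),\qquad x=\E\vt_2-\E\vt_1,\qquad y=\min(1,D_0).
\]
By (\ref{link}), $x\le y$. Let $x_0=\E\vt_1$ if $q_1\ge q_2$, and $x_0=1-\E\vt_2$ otherwise. Then
\[
-q_1\E\vt_1+q_2\E\vt_2=(q_2-q_1)^+-|q_1-q_2|x_0+qx,
\]
and the maximum in (\ref{Fexp}) equals $(q_2-q_1)^++(q-\Lambda)^+$. Since $\cE>\cF$, relations (\ref{Eexp})--(\ref{link}) imply
\[
|q_1-q_2|x_0+q(y-x)+\Lambda\left(\frac{D+D_0}2-y\right)+\big[(q-\Lambda)^+-(q-\Lambda)y\big]\le0.
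\]
All four terms are nonnegative, so all vanish. As $\Lambda>0$, we get $D=D_0=y$.

If $q_1\ne q_2$, then $x_0=0$. If $q>0$, then $x=y$. If $q=0$, then $y=0$, and $x_0=0$ gives $x\ge0$, so again $x=y$. If $q_1=q_2$, then $\Lambda=q/2$, which forces $x=y=1$. In summary, $x=D$ in all cases, $\E\vt_1=0$ if $q_1\ge q_2$, and $\E\vt_2=1$ if $q_2\ge q_1$.

\medskip
\noindent\emph{Step 4: the index $i$.}
By (\ref{over}) and $x=D$, we have $\E(I_1-I_2)\to0$. Also $I_2\le I_1$ unless $I_1>m_1$, and the contribution of that event is negligible by (\ref{tail}). Hence $\Pr\{I_1\ne I_2\}\to0$.

By Step 3 and (\ref{over}), $\E\operatorname{dist}(\xi_j,\mathbb Z)\to0$ for at least one $j$. Since $\sigma_1^2\le\sigma_2^2\le2\sigma_1^2$, Lemma \ref{lattice} gives $\sigma_1,\sigma_2\to0$. Using (\ref{over}) again, we find an integer $i=n_0+O(1)$ with $\Pr\{I_1=I_2=i\}\to1$. For this $i$, $\Var W_j\to0$. Further, $e_1\to0$ if $\E\vt_1\to0$, and $e_2\to0$ if $\E\vt_2\to1$. By (\ref{mean}) and (\ref{gam}), $P_j\sim q_j$. So one of (a), (b), (c) holds.

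It remains to prove the exact inequality $i>\ga-u$. Apply Lemma \ref{slope} to $Y$ with $n=i-1$, and to $Z$ with $n=m_1-i$, obtaining $\lambda_Y$ and $\lambda_Z$. Each of the events
\[
H_1(i)\le\lambda_Yi+\lambda_Z(m_1-i),\qquad H_2(i-1)\ge\lambda_Y(i-1)+\lambda_Z(m_2-i+1)
\]
has probability at least $1216^{-2}$. But $H_2(i-1)<\ga\le H_1(i)$ with probability tending to one. Hence
\[
\lambda_Y(i-1)+\lambda_Z(m_2-i+1)<\ga\le\lambda_Yi+\lambda_Z(m_1-i).
\]
Subtraction gives $\lambda_Z(m_2-m_1+1)<1$, and so
\[
\ga-i\le\lambda_Z(m_1-i)<\frac{m_1-i}{m_2-m_1+1}\le\frac{a_1/\mu}{L/\mu}=u.
\]

\subsection{Proof of Lemma \ref{str} when $\vep$ has a positive limit}

Now $v=O(1/\ga)$ and $|c-\ga|\le1$. Put
\[
\ze=\ln(1+\vep),\qquad\lambda_+=\vep-\ze,\qquad\lambda_-=\ze-\frac{\vep}{1+\vep}.
\]
Then $0<\lambda_-<\lambda_+$ and $\lambda_++\lambda_-=\vep^2/(1+\vep)$. Let $\ell(y)=\lambda_+y^++\lambda_-y^-$. We have
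\begin{equation}\label{ell}
\ell_0:=\min_{i\in\mathbb Z}\ell(\ga-i)\le\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-}<\min\left\{\frac{\lambda_+}2,\ \frac{\vep^2}{4(1+\vep)}\right\}.
\end{equation}
In particular, a minimizing $i$ satisfies $\ga-i<1/2\le u$. For $i=\ga+O(1)$ and $x=t_i^+$, Stirling's formula gives
\[
\Pr\{\Gamma_i\le x\}=e^{\vep x}\sum_{n\ge i}e^{-\ze n}\pi_n((1+\vep)x)\sim Be^{-\ell(\ga-i)},\qquad
B=\frac{e^{\vep a_1-\ze\ga}}{(1-e^{-\ze})\sqrt{2\pi\ga}}.
\]
Let $\varphi(x)=\ln(1+x)-x/(1+x)$, for which $\varphi(-\vep)>\varphi(\vep)$. Then $B\asymp\ga^{-1/2}e^{-\ga\varphi(\vep)}$, while Chernoff's bound gives $T_2\le Ce^{-\ga\varphi(-\vep)}=o(B)$. So $\cE>\cF$ implies
\begin{equation}\label{T1}
T_1\ge(1-o(1))Be^{-\ell_0}.
\end{equation}

Tilt the law of $X$ by $e^{\ze x}$, and mark tilted quantities by a tilde. The tilted laws of $Y$ and $Z$ have densities bounded above and below with respect to the original ones, and $m_1\widetilde p\sim\ga$. With $k=\lfloor\ga\rfloor$, write
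\[
H_1(k)=k+U-V,\qquad U=\sum_{k<\nu\le m_1}Z_\nu,\qquad V=\sum_{\nu\le k}(1-Y_\nu).
\]
Let $\widetilde\sigma^2$ be the tilted variance of $U-V$. The sums $V$ and $\sum_{\nu\le m_1}Z_\nu$ have bounded means and independent terms in $[0,1]$, so they have bounded exponential moments. Also $H_1(n)\ge k-V+(n-k)/2$ for $n\ge k$, and $H_1(n)\le n+\sum_{\nu\le m_1}Z_\nu$. Hence $I_1-k$ is tight, and
\[
A_n:=\tE\big[e^{-\ze(H_1(n)-\ga)};H_1(n)\ge\ga\big]\le Ce^{-b|n-k|}.
\]
On each bounded window around $k$, the increments of $H_1$ tend to one in probability. Let $\vt=H_1(I_1)-\ga$, with $\vt=0$ if $I_1>m_1$. It follows that
\begin{equation}\label{ph}
U-V-\vt-(\ga-I_1)\to0\quad\text{in tilted probability},
\end{equation}
and that $\sum_nA_n\le\tE e^{-\ze\vt}/(1-e^{-\ze})+o(1)$. Since the largest tilted atom of $K_1$ is asymptotic to $(2\pi\ga)^{-1/2}$,
\[
T_1\le(1+o(1))\,e^{-\ze\ga}\,(\E e^{\ze X})^{m_1}\,\frac{\tE e^{-\ze\vt}}{(1-e^{-\ze})\sqrt{2\pi\ga}}.
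\]

Put $\psi(x)=(1+\vep x)e^{-\ze x}-1$ and $\chi=m_1\tE\psi(X)=O(1)$. Then $\E e^{\ze X}=(1+\vep\mu)/(1+\tE\psi(X))$. By convexity, $e^{-\ze\vt}\le1-\vep\vt/(1+\vep)$. Comparing with (\ref{T1}), we obtain
\begin{equation}\label{cost}
\tfrac12\vep^2m_1\mu^2+\chi+\frac{\vep}{1+\vep}\tE\vt\le\ell_0+o(1).
\end{equation}

Direct calculation gives $\psi(0)=\psi(1)=0$, $\psi'(0)=\lambda_+$, $\psi'(1)=-\lambda_-$, and $-\vep^2\le\psi''\le0$ on $[0,1]$. So $\chi\ge0$. Expanding $\psi$ at $0$ and at $1$, and then using (\ref{ph}) and $\ell(\ga-I_1)\ge\ell_0$, we get
\begin{equation}\label{chi}
\chi\ge\lambda_+\tE U+\lambda_-\tE V-\tfrac12\vep^2\widetilde\sigma^2-o(1)\ge\ell_0-\lambda_-\tE\vt-\tfrac12\vep^2\widetilde\sigma^2-o(1).
\end{equation}

By (\ref{ell}) and (\ref{cost}), $\tE\vt\le1/8+o(1)$. Lemma \ref{lattice} and (\ref{ph}) give
\[
1-e^{-8\widetilde\sigma^2}\le2\pi\tE\vt+o(1)<1-e^{-2},
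\]
so $\widetilde\sigma^2\le1/4$. On $[0,1/4]$, concavity gives $1-e^{-8x}\ge\pi x$. Thus $\widetilde\sigma^2\le2\tE\vt+o(1)$. Combining this with (\ref{cost}) and (\ref{chi}),
\[
\tfrac12\vep^2m_1\mu^2+\left(\frac\vep{1+\vep}-\lambda_--\vep^2\right)\tE\vt\le o(1).
\]
The coefficient of $\tE\vt$ has a positive limit, because $\lambda_-<\vep^2/(2+2\vep)$ and $\vep\le1/2$. Hence $\ga\mu$, $\tE\vt$ and $\widetilde\sigma$ tend to zero.

Now (\ref{cost}) and (\ref{chi}) give $\lambda_+\tE U\le\ell_0+o(1)$, so $\limsup\tE U<1/2$ by (\ref{ell}). By (\ref{ph}), there is an integer $i=\ga+O(1)$ with
\[
\ga-i=\tE(U-V)+o(1)<1/2\le u.
\]
Removing the tilt changes the variance of each summand by a bounded factor, and its mean by at most a constant times its variance. Hence $\Var W_j\to0$ and $e_1\to0$. Finally, $P_2/P_1\asymp e^{-\ga(\varphi(-\vep)-\varphi(\vep))}\to0$. This is case (a), and Lemma \ref{str} is proved.

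\subsection{Proof of (II) and (III): the exact comparison}

Take $i$ from Lemma \ref{str}, and put $\beta_1=\Pr\{W_1<0\}$ and $\beta_2=\Pr\{W_2\le0\}$. We have $m_1p=t+O(\mu)$, $m_2p=Mt+O(\mu)$ and $L\to\infty$. So Lemma \ref{bin} and (\ref{mean}) give
\[
\Pr\{K_1\ge i\}+\Pr\{K_2<i\}\le R_i(t)-b\mu L(P_1+P_2).
\]
Conditioning on $K_1$ and on $K_2$, we deduce
\begin{equation}\label{key}
\cE\le R_i(t)-b\mu L(P_1+P_2)-f_1(i)\beta_1-f_2(i-1)\beta_2+\Sigma_1+\Sigma_2,
\end{equation}
where
\[
\Sigma_1=\sum_{n<i}f_1(n)\Pr\{H_1(n)\ge\ga\},\qquad\Sigma_2=\sum_{n\ge i}f_2(n)\Pr\{H_2(n)<\ga\}.
\]
Here $f_j(i)\sim P_j$, and $f_j(n)\le f_j(i)C^{|n-i|}$ by log-concavity. If $\vep\to0$, then also $f_j(i-1)\sim P_j$.

We next locate $t$. By (\ref{H}), $g\le\min\{1,(\ga+e_1)/i,(\ga-e_2)/(i-1)\}$. Inserting these bounds in (\ref{mean}) gives
\begin{equation}\label{pos}
t_i^-+\theta_2e_2-C\mu\le t\le t_i^+-\theta_1e_1+C\mu,
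\end{equation}
where, according to the active branch in the definition of $t_i^\pm$,
\[
\theta_1\in\left\{1,\ \frac{a_1i}{\ga(\ga+e_1)}\right\},\qquad
\theta_2\in\left\{\frac1M,\ \frac{a_1(i-1)}{\ga(\ga-e_2)}\right\}.
\]

Since $M\le3$, eventually $m_2\le4(m_1-i)$. So if $\nu\ge1$ and $|n-i|\le\nu+1$, the terms of $H_j(n)$ can be split into $4\nu$ blocks, each with no more copies of $Y$ or of $Z$ than $H_1(i)$ has. The same holds with $H_2(i-1)$ in place of $H_1(i)$. Thus Lemma \ref{far} compares the deviations of $H_j(n)$ from its mean, in either direction, with those of $H_1(i)$ or $H_2(i-1)$, and the factor $e^7\tau^{0.12}$ tends to zero.

\medskip
\noindent\emph{Case (a).}
Since $e_1\to0$ and $g\to1$, for all $\nu\ge1$ we have
\[
\E H_1(i-\nu)\le\ga-0.6\nu,\qquad\E H_2(i+\nu)\ge\ga+0.6\nu.
\]
Also $\Pr\{W_1-e_1\le-0.005\}\le\beta_1$ and $\Pr\{W_1-e_1\ge0.005\}\le250\,\E W_1^+$. For the term $n=i$ of $\Sigma_2$, use $\Pr\{H_2(i)<\ga\}\le\beta_1$. For all other terms, use Lemma \ref{far}. This gives
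\[
\Sigma_1\le o(P_1)\,\E W_1^+,\qquad\Sigma_2\le(1+o(1))P_2\beta_1.
\]
The same lemma gives
\begin{equation}\label{neg}
\E W_1^-\le(0.6+|e_1|)\beta_1+0.6\sum_{\nu\ge1}\Pr\{W_1-e_1\le-0.6\nu\}\le(0.6+o(1))\beta_1.
\end{equation}

By (\ref{Rd}), within $o(1)$ of $t$ we have $R_i'\sim(i/t)(P_1-P_2)>0$. By (\ref{pos}), the point $t'=t+\theta_1e_1-C\mu$ is at most $t_i^+$. As $R_i$ increases from $t'$ onwards and $i>\ga-u$, we get $R_i(t')\le R_i(t_i^+)\le\cF$. Now $i/t\sim\ga/a_1\le3/2+o(1)$, so the mean value theorem gives
\[
R_i(t)\le\cF-\theta(P_1-P_2)e_1+C\mu P_1\quad\text{with }0.9\le\theta\le1.6.
\]
Substitute in (\ref{key}). The terms in $\mu$ have a negative sum, and $P_1-P_2\asymp P_1$. Hence
\[
\cE-\cF\le-(P_1-P_2)\big[(1-o(1))\beta_1+\theta e_1-o(1)\E W_1^+\big].
\]
By (\ref{neg}), $\theta e_1\ge0.9\,\E W_1^+-(0.96+o(1))\beta_1$. So the bracket is eventually nonnegative, and $\cE\le\cF$.

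\medskip
\noindent\emph{Case (b).}
Now $\E H_1(i-1-\nu)\le\ga-0.6\nu$ and $\E H_2(i-1+\nu)\ge\ga+0.6\nu$ for $\nu\ge1$, and $\Pr\{H_1(i-1)\ge\ga\}\le\beta_2$. Comparing with $H_2(i-1)$ in Lemma \ref{far}, we get as before
\[
\Sigma_1\le(1+o(1))P_1\beta_2,\qquad\Sigma_2\le o(P_2)\,\E W_2^+,\qquad\E W_2^-\le(0.6+o(1))\beta_2.
\]
Near $t$ we have $R_i'\sim-(P_2-P_1)<0$, and $t-\theta_2e_2+C\mu\ge t_i^-$. So, with $\theta\to1$,
\[
\cE-\cF\le-(P_2-P_1)\big[(1-o(1))\beta_2+\theta e_2-o(1)\E W_2^+\big]\le0.
\]

\medskip
\noindent\emph{Case (c).}
For $\nu\ge1$ we have both $\E H_1(i-\nu)\le\ga-0.6\nu$ and $\E H_2(i-1+\nu)\ge\ga+0.6\nu$. In Lemma \ref{far}, compare the upward deviations in $\Sigma_1$ with those of $H_2(i-1)$, and the downward deviations in $\Sigma_2$ with those of $H_1(i)$. This gives $\Sigma_1\le o(P_1)\beta_2$ and $\Sigma_2\le o(P_1)\beta_1$.

As in (\ref{neg}), $e_j\ge-\beta_j$ for $j=1,2$. By (\ref{pos}), the distance from $t$ to $[t_i^-,t_i^+]$ is therefore both $o(1)$ and $O(\beta_1+\beta_2+\mu)$. On that interval $R_i\le\cF$, since $R_i$ first decreases and then increases. Within $o(1)$ of $t$, (\ref{Rd}) gives $R_i'=o(P_1)$. Hence
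\[
R_i(t)\le\cF+o(P_1)(\beta_1+\beta_2+\mu),
\]
and (\ref{key}) gives $\cE\le\cF$.

\medskip
Each case contradicts $\cE>\cF$. Together with (I), this proves (II) and (III).\hfill$\Box$

\section{Proof of Theorem 2}

By (\ref{Rd}), $R_{i+1}^*\le R_{i+1}(i\alpha)=R_i^*$. Note also that $(1+\vep)\alpha=1+O(\vep^2)$ as $\vep\to0$.

\subsection{Proof of (I)}

If $\ga\notin[a_1,a_2]$, a small constant $X$ gives $\cW=1$. Otherwise, let $i=\max\{1,\lfloor\ga-u\rfloor+1\}$. Condition (\ref{adm}) holds with $h=1$ and $d$ slightly below $(\ga-i+1)/a_2$. By Lemma \ref{two}, $\de\ge\cW\ge R_i^*$. Hence $i\ge r\ge2$, and so $\ga-u\ge r-1$.

\subsection{Proof of (II)}

For $i=\lceil1/(4\vep^2)\rceil$, the central limit theorem gives $R_i^*\to2\overline\Phi(1/2)>1/2$ as $\vep\to0$. So for small $\vep$ we have $r\ge1/(4\vep^2)$ for every $\de\le1/2$, and Theorem \ref{main}(III) applies with $\kappa=1/4$.

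Let $i>\ga-u\ge r$. Since $a_1=\alpha\ga$, we have $(i-1)\alpha\le t_i^-\le t_i^+\le i\alpha$. The function $R_i$ decreases on this interval. Therefore
\[
R_i(t_i^\pm)\le R_i((i-1)\alpha)=R_{i-1}^*\le R_r^*\le\de,
\]
and $\cW=\cF\le\de$.

\subsection{Proof of (III) and (IV)}

The Edgeworth expansion of the gamma law states that, uniformly in $x$,
\[
\Pr\{\Gamma_i>i+x\sqrt i\}=\overline\Phi(x)+\frac{(x^2-1)\phi(x)}{3\sqrt i}+O(1/i).
\]
Let $i\asymp\vep^{-2}$ and $(1+\vep)t=i+O(1)$. After standardization, $t$ and $Mt$ become $\mp\vep\sqrt i+y+O(\vep^2)$, with the same $y=O(\vep)$. The first-order corrections cancel by symmetry, so
\begin{equation}\label{edge}
R_i(t)=2\overline\Phi(\vep\sqrt i)+O(\vep^2).
\end{equation}
Taking $t=i\alpha$ gives $r=z^2/\vep^2+O(1)$. The lower bound in (III) then follows from (I).

Let $\ga\asymp\vep^{-2}$ and $|c-\ga|\le1$. For all $i>\ga-u$, the definitions give $|(1+\vep)t_i^\pm-i|\le C(1+i/\ga)$. By Chebyshev's inequality, $R_i(t_i^\pm)\le\de$ for $i\ge A\vep^{-2}$, if $A$ is a large constant. For the other $i$, (\ref{edge}) gives
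\[
R_i(t_i^\pm)\le2\overline\Phi\big(\vep\sqrt{\ga-u}\big)+O(\vep^2).
\]
This is at most $\de$ when $\ga=z^2/\vep^2+u+C$ with $C$ large. Theorem \ref{main}(II) completes the proof of (III).

For (IV), we may assume $\ga\asymp\vep^{-2}$, by (III). Let $k=\lfloor\ga\rfloor$. By Lemma \ref{two},
\[
\sup_XT_1+\sup_XT_2\ge R_k(t_k^+)+\Pr\{Mt_k^-\le\Gamma_k<Mt_k^+\}.
\]
The last interval has length $1+O(\vep)$, and the density of $\Gamma_k$ on it is $\phi(\vep\sqrt\ga)/\sqrt\ga+O(\vep^2)$. By (\ref{edge}), the right side equals $2\overline\Phi(\vep\sqrt{\ga-1/\vep})+O(\vep^2)$. This can be at most $\de$ only if $\ga\ge z^2/\vep^2+1/\vep-O(1)$.\hfill$\Box$

\end{document}
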